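\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{ssmptn}{Assumption}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimality beyond rank deficiency\\ for semidefinite convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Journ\'ee, Bach, Absil and Sepulchre showed that a rank deficient local
minimizer $Y\in\rr^{n\times p}$ of a factorized convex program gives a
solution $X=YY^T$ of that program. We extend their theorem to a lower bound
on the dual matrix that holds at second-order critical points of any rank.
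The bound needs no genericity, and it allows the cost to be arbitrarily large
on a subspace of small dimension. For a linear cost $C$ on the elliptope, the
optimality gap is at most $8n\sigma_{\lceil p/4\rceil}(C)/p$, where
$\sigma_j$ is the $j$th singular value. This gives the optimal rates
$n\|C\|_Fp^{-3/2}$ and $n\|C\|_*p^{-2}$. We also find the exact worst-case gap
for costs with $k$ large positive eigenvalues. A second extension shows that
rank deficiency across cuts is enough for exact optimality. On the
spectahedron, it determines for every sparsity pattern the smallest $p$ that
works for all convex costs.

\section{Introduction}
Semidefinite relaxations replace a vector of $n$ unknowns by an $n\times n$
matrix, which is often too large to be handled directly. A common remedy is to
optimize over a thin factor of that matrix. Convexity is then lost, and one
needs to know what a local minimizer of the new problem says about the
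original one.

This paper considers the program
\begin{equation}\label{eq:1}
\begin{array}{ll}
\underset{X\in\mathbb{S}^n}{\min} & f(X)\\
\text{s.t.} & \Tr(A_iX)=b_i,\quad i=1,\ldots,m,\\
& X\succeq0,
\end{array}
\end{equation}
where $f$ is convex and twice continuously differentiable on the space
$\mathbb{S}^n$ of symmetric matrices, and $A_i\in\mathbb{S}^n$. Its factorized
form is
\begin{equation}\label{eq:2}
\begin{array}{ll}
\underset{Y\in\rr^{n\times p}}{\min} & f(YY^T)\\
\text{s.t.} & \Tr(Y^TA_iY)=b_i,\quad i=1,\ldots,m.
\end{array}
\end{equation}
We write $\gap(Y)$ for the difference between $f(YY^T)$ and the optimal value
of (\ref{eq:1}). Journ\'ee, Bach, Absil and Sepulchre \cite{JBAS} work with
mutually orthogonal constraints.
\begin{ssmptn}\label{as}
One has $A_iA_j=0$ for $i\ne j$, and $b_i\neq0$ for all $i$.
\end{ssmptn}
The condition on $b_i$ makes the constraints of (\ref{eq:2}) regular. The main
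examples are the elliptope, where $\mathrm{diag}(X)=\mathbf{1}$, and the
spectahedron, where $\Tr(X)=1$. Theorem 6 of \cite{JBAS}, which extends a
result of Burer and Monteiro \cite{BM} to nonlinear costs, states that a local
minimizer of rank less than $p$ has zero gap. It says nothing about minimizers
of full rank, and the a priori guarantee derived from it in \cite{JBAS}
requires $p=n$.

Our main result, Theorem \ref{thm:main}, removes the rank hypothesis. It bounds
the dual matrix from below at second-order critical points, for arbitrary
$A_i$, and it reduces to the theorem of \cite{JBAS} when $Y$ is rank deficient.
Its distinctive feature is that a few directions of $\rr^n$ can be excluded
from all the estimates on $f$, at the price of a few columns of $Y$. For
example, consider the cost $\Tr(CX)$ on the elliptope. If $C_{ii}\le\beta$ for
all $i$, if all but $k$ eigenvalues of $C$ lie in $[\alpha,\beta]$, and if
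$p\ge k+2$, then
\begin{equation}\label{eq:intro}
\gap(Y)\le\frac{n(\beta-\alpha)}{p-k-1},
\end{equation}
however large the other $k$ eigenvalues are. When these lie above $\beta$, the
denominator improves to $p-k$, which is best possible. A second result, Theorem
\ref{thm:cut}, keeps the conclusion $\gap(Y)=0$ and weakens the hypothesis of
\cite{JBAS} to a rank condition across cuts.

Several extensions of \cite{BM,JBAS} are known. For almost every linear cost on
a smooth compact feasible set, second-order critical points are optimal once
$p$ is about $\sqrt{2m}$ \cite{BVB,WW}. For all linear costs on the elliptope,
$p>n/2$ is sufficient \cite{BVB} and necessary \cite{OSV}. Factors that are
nearly rank deficient are treated in \cite{BBJN,PJB,CM}. The work closest to
ours concerns linear costs and arbitrary $p$. Following Montanari \cite{Mon},
Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO} bounded the gap on the
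elliptope by $\mathrm{Rg}/(p-1)$, where $\mathrm{Rg}$ is the difference between
the maximum and the minimum of the cost. Wang and Xia \cite{WX} obtained the
sharp constant $\mathrm{Rg}/p$, and Liu, Ma and Zhang \cite{LMZ} extended bounds
of this type to other constraints. A single large eigenvalue of $C$ can make
$\mathrm{Rg}$ arbitrarily large, whereas it costs one column in
(\ref{eq:intro}). The bound $\mathrm{Rg}/p$ is the case $k=0$ of Theorem
\ref{thm:ell}. Wang and Xia also proved exact optimality when $C\preceq0$ and
$\mathrm{rank}(C)\le p$, and noted that this threshold does not extend to
arbitrary symmetric costs. Corollary \ref{cor:exact} gives the threshold for
those costs.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:opt} proves the
two general theorems. Sections \ref{sec:ell} and \ref{sec:spec} apply them to
the elliptope and to the spectahedron, and construct local minimizers that show
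the results to be sharp.

\section{Notations}\label{sec:not}
We write $\ip{Z_1}{Z_2}=\Tr(Z_1^TZ_2)$. The Euclidean norm of a vector is
$|\cdot|$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_j$ is the $j$th largest singular
value (zero for $j>n$). All projectors are orthogonal. For an index set $I$
with complement $I^c$, the matrix $Y_I$ consists of the rows of $Y$ in $I$, and
$C_{I,I^c}$ is the block of $C$ with rows in $I$ and columns in $I^c$.

At the point $X=YY^T$ under study, the Hessian of $f$ is the nonnegative
quadratic form $H(W)=D^2f(X)[W,W]$. We say that \emph{$f$ has curvature at most
$L$ along} a subspace $V\subseteq\rr^n$, where $L\ge0$, if
\[H(PQ^T+QP^T)\le L\|PQ^T+QP^T\|_F^2\]
for all matrices $P,Q$ such that the columns of $P$ lie in $V$. If $\nabla f$ is
$L$-Lipschitz, this holds with $V=\rr^n$. For a linear cost one can take $L=0$.

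\section{Optimality conditions}\label{sec:opt}
This section recalls the conditions satisfied by the local minimizers of
(\ref{eq:2}). It deduces from them a bound on the dual matrix, a bound on the
gap, and a criterion for exact optimality.

\subsection{First- and second-order conditions}
A feasible $Y$ is a \emph{second-order critical point} of (\ref{eq:2}) if, for
some $\lambda\in\rr^m$, the dual matrix $S=\nabla f(X)-\sum_i\lambda_iA_i$
satisfies $SY=0$ and
\begin{equation}\label{eq:so}
\ip{Z}{SZ}+\tfrac12H(YZ^T+ZY^T)\ge0
\end{equation}
for every \emph{tangent} $Z$, i.e., every $Z$ with $\ip{A_iY}{Z}=0$ for all $i$.
These are the usual KKT conditions. They hold at every local minimizer where the
$A_iY$ are linearly independent, and thus at every local minimizer under
Assumption \ref{as}. Throughout Section \ref{sec:opt}, $Y$ is a second-order
critical point with dual matrix $S$.

\begin{lmm}\label{lem:dual}
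If $S+T\succeq0$, then $f(X)-f(X')\le\ip{T}{X'}$ for every feasible $X'$.
\end{lmm}
\begin{proof}
Convexity, feasibility and $SX=0$ give
$f(X')-f(X)\ge\ip{S}{X'-X}=\ip{S}{X'}\ge-\ip{T}{X'}$.
\end{proof}

\subsection{A bound on the dual matrix at any rank}
The proofs in \cite{BM,JBAS} insert $Z=vu^T$ with $Yu=0$ in (\ref{eq:so}). When
$Y$ has full rank, $vu^T$ has to be corrected to become tangent. The method of
\cite{MMMO} projects it on the tangent space and averages over $u$. We instead
require the columns of the correction to lie in a prescribed subspace, on which
the cost is under control. Such a correction need not exist for every $u$. The
following lemma takes the place of the average.

\begin{lmm}\label{lem:count}
Let $E$ and $U$ be Euclidean spaces with $\dim U=q$, and let $J:E\to\rr^d$,
$F:U\to\rr^d$ and $K:U\to\rr^e$ be linear. Suppose that $I-JJ^T$ is positive
semidefinite with trace at most $\tau$. If $c>0$ is such that
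\[|r|^2+|Ku|^2\ge c|u|^2\quad\text{whenever}\quad Jr=Fu,\]
then $c(q-\tau)\le\|F\|_F^2+\|K\|_F^2$.
\end{lmm}
\begin{proof}
Replacing $J$ by $J\oplus I_e$ and $F$ by $u\mapsto(Fu,Ku)$, we may assume
$K=0$. Let $G=JJ^T$ and $z=\dim\ker G$. The subspace
$U_0=F^{-1}(\mathrm{range}\,G)$ has dimension at least $q-z$. Let $F_0$ be the
restriction of $F$ to $U_0$, and put $M=(G^\dagger)^{1/2}F_0$, where $G^\dagger$
is the pseudoinverse.

For $u\in U_0$, the shortest solution of $Jr=Fu$ has norm $|Mu|$. Hence
$M^TM\succeq cI$. It follows that $MM^T\succeq cQ$, where the projector $Q$ on
the range of $M$ has rank $\dim U_0$. That range is orthogonal to $\ker G$, so
$\Tr((I-G)Q)\le\tau-z$. Since $F_0=G^{1/2}M$, we obtain
\[\|F\|_F^2\ge\Tr(GMM^T)\ge c\,\Tr(GQ)\ge c\big((q-z)-(\tau-z)\big),\]
which is the claim.
\end{proof}

The constraints enter the theorem through one construction. Given $D\succ0$,
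choose an orthonormal basis $N_1,\ldots,N_d$ of the span of the matrices
$D^{-1/2}A_iY$ in $\rr^{n\times p}$. For a projector $\Pi$ of $\rr^p$, set
\[\Theta_\Pi=\sum_{j=1}^dN_j\Pi N_j^T,\qquad\Theta=\sum_{j=1}^dN_jN_j^T.\]
Suppose that Assumption \ref{as} holds and that $D$ commutes with the $A_i$.
Then the matrices $D^{-1/2}A_iY$ have mutually orthogonal ranges. Normalizing
them gives the $N_j$, and therefore
\begin{equation}\label{eq:theta}
\|\Theta_\Pi\|\le\|\Theta\|\le1.
\end{equation}

\begin{thrm}\label{thm:main}
Let $Y$ be a second-order critical point of (\ref{eq:2}), with arbitrary $A_i$.
Let $\Pi$ be a projector of rank $q$ and let $V\subseteq\rr^n$ be a subspace of
codimension at most $k$. Suppose that $f$ has curvature at most $L$ along $V$
and along the range of $Y\Pi$, and that $D\succ0$ satisfies
\begin{equation}\label{eq:dom}
w^TSw+4L\|X\|\,|w|^2\le w^TDw\quad\text{for all }w\in V.
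\end{equation}
If $s=q-k\|\Theta\|-\|\Theta_\Pi\|$ is positive, then
\[S\succeq-\frac1s\Big(D^{1/2}\Theta_\Pi D^{1/2}+4L\|Y\Pi\|_F^2\,I\Big).\]
\end{thrm}
\begin{proof}
We may assume that $S\not\succeq0$. Put $\eta=\|\Theta_\Pi\|$ and
$M=D^{1/2}\Theta_\Pi D^{1/2}$, so that $0\preceq M\preceq\eta D$. Fix
$\varepsilon>0$, and let $\rho>0$ be the smallest number for which
\[T=\rho\big(M+(4L\|Y\Pi\|_F^2+\varepsilon)I\big)\]
satisfies $S+T\succeq0$. It suffices to prove $\rho s\le1$ and to let
$\varepsilon\to0$.

By minimality, there is $v\ne0$ with $(S+T)v=0$. Since $D\succ0$, there is a
vector $a\in V$ such that $Da-Tv$ is orthogonal to $V$. Define
\[x=v+a,\qquad c=v^TTv+a^TDa>0.\]

Consider any $u$ in the range of $\Pi$ and any $R\in\rr^{n\times p}$ with columns
in $V$ such that $Z=xu^T-R$ is tangent. Write $Z=vu^T-P$, where $P=R-au^T$ has
its columns in $V$. Because $(S+T)v=0$, one has $\ip{Z}{(S+T)Z}=\ip{P}{(S+T)P}$.
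Subtracting $\ip{Z}{TZ}$ and using the definition of $a$ gives
\[\ip{Z}{SZ}=\ip{P}{SP}+2\ip{P}{Dau^T}-|u|^2v^TTv.\]
Since $H$ is a nonnegative quadratic form, the curvature bounds give
\begin{align*}
\tfrac12H(YZ^T+ZY^T)&\le H(Yuv^T+vu^TY^T)+H(YP^T+PY^T)\\
&\le4L|v|^2|Yu|^2+4L\|X\|\,\|P\|_F^2.
\end{align*}
Insert these two relations in (\ref{eq:so}) and apply (\ref{eq:dom}) to the
columns of $P$. As $\ip{P}{DP}+2\ip{P}{Dau^T}=\ip{R}{DR}-|u|^2a^TDa$, the result
is
\begin{equation}\label{eq:key}
\|D^{1/2}R\|_F^2+4L|v|^2|Yu|^2\ge c|u|^2.
\end{equation}

We now apply Lemma \ref{lem:count}. Let $U$ be the range of $\Pi$, and let $E$
be the space of $n\times p$ matrices with columns in $D^{1/2}V$. Set
\[Jr=\big(\ip{N_j}{r}\big)_j,\qquad Fu=\big(x^TD^{1/2}N_ju\big)_j,\qquad
Ku=2\sqrt L\,|v|\,Yu.\]
The matrix $xu^T-R$ is tangent exactly when $J(D^{1/2}R)=Fu$, so (\ref{eq:key})
is the inequality required by the lemma. Let $Q$ be the projector on
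$(D^{1/2}V)^\perp$. Then $I-JJ^T$ is the Gram matrix of the $QN_j$, and its trace
is $\Tr(Q\Theta)\le k\|\Theta\|$. Moreover, $\|F\|_F^2=x^TMx$. The lemma yields
\begin{equation}\label{eq:count}
c(s+\eta)\le x^TMx+4L\|Y\Pi\|_F^2|v|^2.
\end{equation}

Finally, $|M^{1/2}x|\le|M^{1/2}v|+\sqrt{\rho\eta}\,\sqrt{a^TDa/\rho}$, so the
Cauchy--Schwarz inequality gives
\[x^TMx\le(1+\rho\eta)\big(v^TMv+a^TDa/\rho\big).\]
The right-hand side of (\ref{eq:count}) is thus at most $(1+\rho\eta)c/\rho$.
Hence $\rho(s+\eta)\le1+\rho\eta$, i.e., $\rho s\le1$.
\end{proof}

The proof does not use $SY=0$. If (\ref{eq:so}) only holds with
$-\epsilon\|Z\|_F^2$ on the right, the theorem therefore applies to
$S+\epsilon I$.

The two extreme choices of $\Pi$ are as follows. The first is the theorem of
\cite{JBAS}. The second controls the eigenvalue that the algorithm of \cite{JBAS}
uses as its stopping criterion.

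\begin{crllr}\label{cor:two}
(a) If $Y$ is rank deficient, then $S\succeq0$ and $YY^T$ solves (\ref{eq:1}).

(b) Suppose that Assumption \ref{as} holds, that $\nabla f$ is $L$-Lipschitz, and
that $S$ has at most $k\le p-2$ eigenvalues above some $\nu\ge0$. Then
\[\lambda_{\min}(S)\ge-\frac{\nu+8L\,\Tr(X)}{p-k-1}.\]
\end{crllr}
\begin{proof}
For (a), let $\Pi$ project on $\ker Y$. Take $V=\rr^n$, $k=0$, any bound $L$ on
$H$, and for $D$ a large multiple of $I$. Then $Y\Pi=0$ and $\Theta_\Pi=0$, so
$S\succeq0$, and Lemma \ref{lem:dual} applies. For (b), take $\Pi=I$ and
$D=(\nu+4L\|X\|+\varepsilon)I$, and let $V$ be spanned by the eigenvectors of $S$
with eigenvalue at most $\nu$. Use (\ref{eq:theta}) and
$\|X\|\le\|Y\|_F^2=\Tr(X)$, and let $\varepsilon\to0$.
\end{proof}

\subsection{Bounds on the optimality gap}
Suppose that Assumption \ref{as} holds and that the feasible set is nonempty and
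bounded. No vector $x\ne0$ can then satisfy $x^TA_ix=0$ for all $i$. The matrices
$A_i/b_i$ are thus positive semidefinite, and their sum is positive definite. A
congruence brings the constraints to the following form, which is assumed in this
subsection: \emph{the $A_i$ are projectors with sum $I$, and $b_i=1$.} In
particular, $\Tr(X)=m$.

\begin{lmm}\label{lem:gap}
Let $\Pi$, $q$, $V$, $k$ and $L$ be as in Theorem \ref{thm:main}, with
$q\ge k+2$. Suppose that $\nabla f(X)-\sum_i\beta_iA_i$ is negative semidefinite
on $V$. Put $d_i=\max(\beta_i-\lambda_i,0)$ and $\eta_i=\|A_iY\Pi\|_F^2\le1$. Then
\[(q-k-1)S+\sum_i(d_i\eta_i+8Lm)A_i\succeq0,\qquad
\gap(Y)\le\frac{\sum_id_i\eta_i+8Lm^2}{q-k-1}.\]
\end{lmm}
\begin{proof}
The matrix $D=\sum_i(d_i+4Lm+\varepsilon)A_i$ satisfies (\ref{eq:dom}). One can
take $N_i=A_iY$, which gives $\Theta_\Pi\preceq\sum_i\eta_iA_i$. By
(\ref{eq:theta}), $s\ge q-k-1$. Since $\|Y\Pi\|_F^2\le m$, the first claim follows
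from Theorem \ref{thm:main} as $\varepsilon\to0$. The second follows from Lemma
\ref{lem:dual}.
\end{proof}

The first-order condition now removes the multipliers from the bound.

\begin{thrm}\label{thm:nonlin}
Let $f(X)=g(B^TXB)+h(X)$, where $B\in\rr^{n\times k}$ and the functions $g$ and
$h$ are convex and twice continuously differentiable. Suppose that $\nabla h$ is
$L$-Lipschitz and that the eigenvalues of $\nabla h(YY^T)$ lie in
$[\alpha,\beta]$. If $p\ge2k+2$, then
\[\gap(Y)\le\frac{m(\beta-\alpha)+8Lm^2}{p-2k-1}.\]
\end{thrm}
\begin{proof}
Let $V=\ker B^T$ and let $\Pi$ project on $\ker(B^TY)$. Then $q\ge p-k$, and the
range of $Y\Pi$ lies in $V$. If the columns of $P$ lie in $V$, then
$B^T(PQ^T+QP^T)B=0$, so $f$ has curvature at most $L$ along $V$. Furthermore,
$\nabla f(X)w=\nabla h(X)w$ for $w\in V$. Lemma \ref{lem:gap} thus applies with
$\beta_i=\beta$.

The condition $SY\Pi=0$ reads
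\[\sum_i(\beta-\lambda_i)A_iY\Pi=(\beta I-\nabla h(X))Y\Pi.\]
Taking norms gives $\sum_id_i^2\eta_i\le(\beta-\alpha)^2\sum_i\eta_i$. By the
Cauchy--Schwarz inequality,
$\sum_id_i\eta_i\le(\beta-\alpha)\sum_i\eta_i\le m(\beta-\alpha)$.
\end{proof}

The bound does not depend on $g$, which may for instance be an arbitrarily stiff
penalty. The term in $L$ has the right order. For $f=h=\frac12\|X\|_F^2$ on the
elliptope and $p\le n$, a unit-norm tight frame minimizes (\ref{eq:2}). Its gap is
$\frac12(n^2/p-n)$, while $L=1$ and one can take $\beta-\alpha=n/p$.

\subsection{Rank deficiency across cuts}
We return to exact optimality. In this subsection, \emph{the $A_i$ are arbitrary
diagonal matrices}. Under Assumption \ref{as} they commute, so this holds in a
suitable orthonormal basis. Put $C=\nabla f(X)$. A nonempty index set is
\emph{$C$-connected} if it is connected in the graph whose edges are the nonzero
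off-diagonal entries of $C$.

\begin{lmm}\label{lem:min}
If $S\not\succeq0$, there are a $C$-connected set $I$ and a vector $v$ supported
in $I$ such that $v^TSv<0$ and $\ker Y_I=\ker(C_{I,I^c}Y_{I^c})$.
\end{lmm}
\begin{proof}
Take a minimal set $I$ with $S_{I,I}\not\succeq0$, and choose $v$ accordingly.
The matrices $S$ and $C$ agree off the diagonal, so $I$ is $C$-connected by
minimality. All proper principal minors of $S_{I,I}$ are nonnegative. Its
determinant is therefore negative, since otherwise $S_{I,I}$ would be positive
semidefinite. From $SY=0$ we obtain $Y_I=-S_{I,I}^{-1}C_{I,I^c}Y_{I^c}$.
\end{proof}

The same equality of kernels is obtained by Wu \cite[Lemma 3.3]{Wu} under a
non-flatness hypothesis on $Y$ and conditions on dimensions. The minimal choice
of $I$ makes such hypotheses unnecessary here.

Let $\mathcal{G}$ be a graph on $\{1,\ldots,n\}$. A function of $X$ has
\emph{pattern} $\mathcal{G}$ if it depends only on the diagonal entries of $X$ and
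on the entries indexed by edges. Let $\partial I$ be the set of vertices outside
$I$ that have a $\mathcal{G}$-neighbor in $I$.

\begin{thrm}\label{thm:cut}
Let $f$ be the sum of an arbitrary linear function and a function with pattern
$\mathcal{G}$. Then $YY^T$ solves (\ref{eq:1}) provided that
\begin{equation}\label{eq:cut}
\mathrm{rank}\begin{pmatrix}C_{I,I^c}Y_{I^c}\\ Y_{\partial I}\end{pmatrix}<p
\quad\text{for every $C$-connected set }I.
\end{equation}
\end{thrm}
\begin{proof}
Suppose that $S\not\succeq0$, and take $I$ and $v$ from Lemma \ref{lem:min}. Let
$u\ne0$ lie in the kernel of the matrix in (\ref{eq:cut}). Then $Yu$ vanishes on
$I\cup\partial I$. For $Z=vu^T$, the matrix $YZ^T+ZY^T$ has entries
$(Yu)_iv_j+v_i(Yu)_j$, which vanish on the diagonal and on the edges of
$\mathcal{G}$. Thus $Z$ is tangent, and (\ref{eq:so}) reduces to
$|u|^2v^TSv\ge0$, a contradiction. Hence $S\succeq0$, and Lemma \ref{lem:dual}
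applies.
\end{proof}

Every function has the pattern of the complete graph, and the rows in
(\ref{eq:cut}) are combinations of rows of $Y$. Theorem \ref{thm:cut} therefore
also contains the theorem of \cite{JBAS}.

\begin{crllr}\label{cor:exact}
The matrix $YY^T$ solves (\ref{eq:1}) in each of the following cases.

(a) $f(X)=\Tr(CX)$, and every block $C_{I,I^c}$ has rank less than $p$.

(b) $f(X)=g(B^TXB)$ with $g$ and $B\in\rr^{n\times k}$ as in Theorem
\ref{thm:nonlin}, and $p>k$.
\end{crllr}
\begin{proof}
Part (a) is Theorem \ref{thm:cut} for the graph without edges. For (b), suppose
that $S\not\succeq0$ and take $I$ and $v$ from Lemma \ref{lem:min}. Choose $u\ne0$
with $B_{I^c}^TY_{I^c}u=0$. Since $C=B\,\nabla g\,B^T$, the lemma gives $Y_Iu=0$,
and hence $B^TYu=0$. So $Z=vu^T$ is tangent and the term in $H$ vanishes, which
contradicts (\ref{eq:so}).
\end{proof}

Part (a) applies when $p>n/2$, which recovers the bound of \cite{BVB} for the
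elliptope. It also applies when $C$ differs by a diagonal matrix from a matrix of
rank less than $p$, whatever its inertia.

\section{Optimization on the elliptope: costs with outlying eigenvalues}
\label{sec:ell}
In this section, $f(X)=\Tr(CX)$, the constraints are
$\mathrm{diag}(X)=\mathbf{1}$, and $p\ge2$. Adding a diagonal matrix to $C$ changes
neither the second-order critical points nor their gaps.

\subsection{Upper bounds}
\begin{thrm}\label{thm:ell}
Let $\alpha,\beta\in\rr^n$ satisfy $\alpha_i\le\beta_i$ and $C_{ii}\le\beta_i$ for
all $i$. Suppose that $C-\Diag(\beta)$ has at most $k_+$ positive eigenvalues and
that $C-\Diag(\alpha)$ has at most $k_-$ negative eigenvalues. Put $k=k_++k_-$.
Every second-order critical point satisfies
\begin{align}
\gap(Y)&\le\frac{\sum_i(\beta_i-\alpha_i)}{p-k-1}&&\text{if }p\ge k+2,
\label{eq:two}\\
\gap(Y)&\le\frac{\sum_i(\beta_i-\alpha_i)}{p-k}&&\text{if }p\ge k+1\text{ and }k_-=0.
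\label{eq:one}
\end{align}
\end{thrm}
\begin{proof}
Insert $Z=e_iu^T$ in (\ref{eq:so}), with $u\neq0$ orthogonal to row $i$ of $Y$.
This gives $\lambda_i\le C_{ii}\le\beta_i$. In Lemma \ref{lem:gap} we therefore
have $d_i=\beta_i-\lambda_i$, i.e.,
\begin{equation}\label{eq:d}
\Diag(d)=S+\Diag(\beta)-C.
\end{equation}
Choose $V$ of codimension at most $k_+$ on which $C\preceq\Diag(\beta)$, and $V_-$
of codimension at most $k_-$ on which $C\succeq\Diag(\alpha)$. Let $\Pi$ project on
$\{u:Yu\in V_-\}$, so that $q\ge p-k_-$. By (\ref{eq:d}) and $SY=0$,
\[\sum_id_i\eta_i=\ip{Y\Pi}{(\Diag(\beta)-C)Y\Pi}
\le\sum_i(\beta_i-\alpha_i)\eta_i\le\sum_i(\beta_i-\alpha_i).\]
Lemma \ref{lem:gap}, with $L=0$ and codimension $k_+$, gives (\ref{eq:two}).

If $k_-=0$, then $\Pi=I$ and $\eta_i=1$. We have $(p-k-1)S+\Diag(d)\succeq0$, by
Lemma \ref{lem:gap} if $p\ge k+2$ and trivially if $p=k+1$. By (\ref{eq:d}),
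$\Diag(d)\preceq S+\Diag(\beta-\alpha)$. Hence
$(p-k)S+\Diag(\beta-\alpha)\succeq0$, and Lemma \ref{lem:dual} gives
(\ref{eq:one}).
\end{proof}

For $k=0$, semidefinite duality shows that the smallest admissible value of
$\sum_i(\beta_i-\alpha_i)$ is $\mathrm{Rg}$. In that case, (\ref{eq:one}) is the
bound of \cite{WX}.

The max-cut relaxation shows the gain from $k=1$. Up to a diagonal matrix, its
cost is one quarter of the adjacency matrix. Consider a $\Delta$-regular graph
whose adjacency eigenvalues, apart from the largest, lie in $[-\mu,\mu]$. Then
(\ref{eq:one}) gives
\[\gap(Y)\le\frac{n\mu}{2(p-1)},\qquad\text{whereas}\qquad
\frac{\mathrm{Rg}}{p}\ge\frac{n\Delta}{4p}.\]
When $\mu=O(\sqrt\Delta)$, the bound improves by a factor of order $\sqrt\Delta$.

Letting $k$ grow with $p$ gives a statement with no hypothesis on $C$.

\begin{crllr}\label{cor:rates}
For every $C\in\mathbb{S}^n$, every second-order critical point satisfies
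\[\gap(Y)\le\frac{8n\,\sigma_{\lceil p/4\rceil}(C)}{p}
\le\min\left(\frac{16n\|C\|_F}{p^{3/2}},\ \frac{32n\|C\|_*}{p^2}\right).\]
\end{crllr}
\begin{proof}
Let $k=\lceil p/4\rceil-1$, so that $p-2k-1\ge(p-1)/2\ge p/4$. Apply Theorem
\ref{thm:nonlin} with linear $g$ and $h$, where $g$ carries the $k$ eigenvalues of
$C$ of largest modulus (all of them if $k\ge n$). One can take $L=0$ and
$\beta=-\alpha=\sigma_{k+1}(C)$. The second inequality follows from
$\sigma_j(C)\le\|C\|_F/\sqrt j$ and $\sigma_j(C)\le\|C\|_*/j$.
\end{proof}

In particular, if the singular values of $C$ decay geometrically, then the largest
gap of a second-order critical point decays geometrically in $p$.

\subsection{Local minimizers with large gaps}
O'Carroll, Srinivas and Vijayaraghavan \cite{OSV} built nonglobal local minimizers
from the rows $\pm e_j$ and a quadratic form that is positive definite on each
coordinate hyperplane. We use their idea, with repeated rows and a form adapted to
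the required spectrum.

\begin{thrm}\label{thm:sharp}
Let $0\le k<p$ and $\varepsilon>0$. There are an integer $n$, numbers
$\alpha<\beta$ and a matrix $C\succeq\alpha I$, with $C_{ii}\le\beta$ and at most
$k$ eigenvalues above $\beta$, such that (\ref{eq:2}) has a local minimizer with
\[\gap(Y)\ge(1-\varepsilon)\frac{n(\beta-\alpha)}{p-k}.\]
\end{thrm}
\begin{proof}
Let $s=p-k$, and choose $a>0$ with $a(s-1)<1$. For $z\in\rr^p$, put
$\bar z=(z_1+\cdots+z_s)/s$ and
\[\varphi(z)=\sum_{j\le s}(z_j-\bar z)^2-as\bar z^2+(as+1)\sum_{j>s}(z_j-\bar z)^2.\]
This form is positive definite on each hyperplane $z_l=0$. Indeed, if $l>s$, the
last term contains $(as+1)\bar z^2$. If $l\le s$, the numbers $z_j-\bar z$,
$j\le s$, have sum zero and one of them is $-\bar z$. Hence
$s\bar z^2\le(s-1)\sum_{j\le s}(z_j-\bar z)^2$, and the claim follows from
$a(s-1)<1$.

\emph{The cost.} Split the indices into $2p$ groups $I_j^+,I_j^-$, $j=1,\ldots,p$,
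of size $N$ for $j\le s$ and of size $\lceil N^{3/4}\rceil$ for $j>s$. For
$v\in\rr^n$, let $z_j(v)$ be the mean of $v$ on $I_j^+\cup I_j^-$. Let $Q$ be the
projector on the vectors that are constant on each of the $2p$ groups. With
$0<\delta\le\frac12$, define $C$ by
\[v^TCv=2N\varphi(z(v))+\delta|v-Qv|^2.\]
The functionals $\sqrt{2N}z_j(v)$, $j\le s$, are orthonormal and depend only on
$Qv$. Without the last term of $\varphi$, the matrix $C$ would thus have the
eigenvalue $1$ with multiplicity $s-1$, the simple eigenvalue $-a$, and otherwise
only the eigenvalues $0$ and $\delta$. That last term is positive semidefinite of
rank at most $k$. Moreover, $C_{ii}\le\delta+O(N^{-1/2})$. For large $N$, the
conditions on $C$ hold with $\alpha=-a$ and $\beta=1$.

\emph{The local minimizer.} Let $Y$ have the rows $\pm e_j$ on $I_j^\pm$. Its cost
is zero. For a feasible $Y'$ near $Y$, let $\mu_j^\pm\in\rr^p$ be the mean of its
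rows on $I_j^\pm$. Put $\zeta_j=(\mu_j^++\mu_j^-)/2$, which is near $0$, and
$t_j=(\mu_j^+-\mu_j^-)/2$, which is near $e_j$. Let $\Phi(\zeta)$ be the sum of
$2N\varphi$ over the $p$ coordinates of $(\zeta_1,\ldots,\zeta_p)$. Since
$4\zeta_j^Tt_j=|\mu_j^+|^2-|\mu_j^-|^2$ and $|\mu_j^\pm|\le1$,
\[\ip{Y'}{CY'}=\Phi(\zeta)+\delta\sum_{j,\pm}|I_j^\pm|\,(1-|\mu_j^\pm|^2)
\ge\Phi(\zeta)+\delta\sum_j|\zeta_j^Tt_j|.\]
By the property of $\varphi$, the form $\Phi$ is positive definite on the subspace
where $\zeta_j^Te_j=0$ for all $j$. For some large $\kappa$, the form
$\Phi(\zeta)+\kappa\sum_j(\zeta_j^Tt_j)^2$ is therefore positive definite in
$\zeta$ when $t_j=e_j$, and also for all nearby $t_j$. Close to $Y$ we have
$\kappa|\zeta_j^Tt_j|\le\delta$, so the cost of $Y'$ is nonnegative. Thus $Y$ is a
local minimizer.

\emph{The gap.} The feasible matrix $\mathbf{1}\mathbf{1}^T$ has cost $-2Nsa$. Hence
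\[\frac{\gap(Y)}{n(\beta-\alpha)}\ge\frac{2Ns}{n}\cdot\frac{a}{1+a}.\]
The first factor tends to $1$ as $N\to\infty$. The supremum of the second over the
admissible $a$ is $1/s$.
\end{proof}

The constant in (\ref{eq:one}) is therefore optimal for all $p$ and $k$, even for
local minimizers. The case $k=0$, $a=1/p$ of the construction, in which $N$ can be
arbitrary, has two further consequences. For small $\delta$ it gives
$\|C\|_F\le\sqrt p$, $\|C\|_*\le p$ and $\gap(Y)\ge n/p$. Both rates in Corollary
\ref{cor:rates} are thus optimal up to the constants $16$ and $32$ whenever $2p$
divides $n$. For $N=1$, which is the setting of \cite{OSV}, the cost has rank $p$,
so Corollary \ref{cor:exact} fails with one column less.

\section{Optimization on the spectahedron: sparse convex costs}\label{sec:spec}
Corollary 7 of \cite{JBAS} states that $p=n$ suffices for every convex cost.
Theorem \ref{thm:cut} gives the exact replacement of $n$ for each sparsity pattern.
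For a graph $\mathcal{G}$, let
\[\ell(\mathcal{G})=\max\{|\partial I| : I\text{ nonempty and connected in }
\mathcal{G}\}.\]
For a connected graph with at least three vertices, this is the largest number of
leaves of a spanning tree.

\begin{thrm}\label{thm:leaf}
On the spectahedron, the local minimizers of (\ref{eq:2}) give solutions of
(\ref{eq:1}) for every convex $f$ with pattern $\mathcal{G}$ if and only if
$p>\ell(\mathcal{G})$.
\end{thrm}
\begin{proof}
If $f$ has pattern $\mathcal{G}$, the off-diagonal entries of $C=\nabla f(X)$ are
supported on $\mathcal{G}$. A $C$-connected set $I$ is then connected in
$\mathcal{G}$, and $C_{I,I^c}Y_{I^c}=C_{I,\partial I}Y_{\partial I}$. The rank in
(\ref{eq:cut}) is at most $|\partial I|$, which proves sufficiency.

Now let $p\le\ell(\mathcal{G})$. Choose a connected set $I$ and distinct vertices
$j_1,\ldots,j_p\in\partial I$, with respective neighbors $i_1,\ldots,i_p\in I$. Let
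$E_I$ be the set of edges inside $I$. For $\kappa>0$, the function
\[f(X)=\kappa\sum_{\{i,j\}\in E_I}(X_{ii}-2X_{ij}+X_{jj})
+\kappa\sum_{l=1}^pX_{i_lj_l}^2-\sum_{i\in I}X_{ii}\]
is convex and has pattern $\mathcal{G}$. Let $Y$ have row $j_l$ equal to
$e_l/\sqrt p$ for each $l$, and all other rows zero. Its cost is zero. A matrix $Y'$
with rows $y_i$ has cost $\kappa\psi-\|Y'_I\|_F^2$, where
\[\psi=\sum_{\{i,j\}\in E_I}|y_i-y_j|^2+\sum_{l=1}^p(y_{i_l}^Ty_{j_l})^2.\]
View $\psi$ as a quadratic form in $Y'_I$, with coefficients that depend
continuously on the $y_{j_l}$. When $y_{j_l}=e_l/\sqrt p$, it vanishes only if all
rows in $I$ are equal and orthogonal to every $e_l$. It is therefore positive
definite, uniformly for $Y'$ near $Y$. For large $\kappa$, the cost is nonnegative
near $Y$, so $Y$ is a local minimizer. On the other hand, if $x$ is the indicator
vector of $I$ normalized to unit length, then $f(xx^T)=-1$.
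\end{proof}

Three columns thus suffice for tridiagonal patterns of any size, while a star
requires $p=n$, as does the complete graph. The proof of sufficiency holds for all
diagonal constraints that satisfy Assumption \ref{as}, including those of the
elliptope.

\section{Conclusion}
The rank deficiency theorem of \cite{JBAS} is a special case of two more general
statements. The first bounds the dual matrix at second-order critical points of any
rank, and trades directions in which the cost is large for columns of the factor.
The second gives exact optimality from rank deficiency across cuts. They yield the
optimal constant in (\ref{eq:one}), the optimal rates in the Frobenius and nuclear
norms, and the exact number of columns for each sparsity pattern on the
spectahedron.

Two questions remain open. With outlying eigenvalues on both sides, the best
constant in (\ref{eq:two}) for a given $k$ is only known to lie between $1/(p-k)$
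and $1/(p-k-1)$. We also do not know whether $2k$ can be replaced by $k$ in Theorem
\ref{thm:nonlin}, although Corollary \ref{cor:exact} shows that it can when $h=0$.

\end{document}
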